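# Estimating Treatment Effects under Algorithmic Interference: Sharp Overlap Thresholds and the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In creator-side experiments, treated and control items compete for exposure, and each item keeps its assignment across queries. Zhan, Han, Hu and Jiang (2024) give a central limit theorem for a debiased estimator of the global treatment effect. It requires consideration sets of fixed size $K$, nuisance error $o(n^{-1/4})$, and $o(n^{1/3})$ appearances of each item in $n$ queries. We determine how far these conditions can be relaxed. With independently trained nuisances, their standard error is valid up to order $Kn^{1/2}$ appearances, uniformly in $K$. If the nuisance rate holds in supremum norm, their estimator stays asymptotically normal up to order $Kn^{3/4}$ appearances, and an item jackknife gives valid intervals. Both thresholds are sharp. For slower nuisance rates we construct higher-order estimators with variance polynomial in $K$. A matching lower bound gives the minimax rate jointly in sample size, set size, appearances and nuisance error. Finally, cross-fitting over queries can fail under the original hypotheses, and we repair it for fixed $K$.

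## 1. Introduction

Content platforms often test a new allocation algorithm by applying it to a random subset of creators. Because items compete for the same slots, comparing the two arms does not reveal the effect of a full rollout. Zhan et al. (2024), hereafter ZHHJ, model this competition by a multinomial logit with flexible scores and construct a debiased estimator of the rollout effect.

Their main result, Theorem 2, asserts asymptotic normality under three restrictions. The largest appearance count $d_n$ of an item must satisfy $\mathbb E d_n^3=o(n)$. The set size $K$ is fixed, and their bound on the inverse Hessian is exponential in $K$. The nuisance functions must be learned at rate $o(n^{-1/4})$. These restrictions matter in practice. In their application $K=15$, and the most popular item enters 2.33% of the queries, which exceeds $n^{1/3}$ once $n\ge300$.

We first analyze the same estimator under much weaker dependence conditions. Let $d$ be the largest expected appearance count, so that $d\le \mathbb E d_n$, and let $\epsilon=o(n^{-1/4})$ bound the nuisance error. The usual standard error is valid when $d\epsilon^2/K\to0$. Beyond this point the random assignment adds a second variance component, but normality persists as long as $d\epsilon/(K\sqrt n)\to0$ and $d=o(nK)$. We give a valid standard error for this larger range (Theorem 1) and show that neither threshold can be improved (Proposition 2).

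We then ask what any estimator can achieve. We construct estimators of every order $m\ge1$ with bias $O(\epsilon^{m+2})$ and variance polynomial in $K$ (Theorem 2). Together with the ZHHJ estimator, they attain the minimax rate up to constants for every polynomial nuisance rate up to $n^{-1/2}$ (Theorem 3).

These results take the fitted nuisances to be independent of the experiment, as the proof in ZHHJ implicitly does. Some such condition is needed. With cross-fitting over queries, their stated hypotheses do not imply $\sqrt n$-consistency. For fixed $K$, cross-fitting over items restores their conclusion, now for $d=O(\sqrt n)$ (Proposition 1).

### 1.1. Related Literature

The closest work is ZHHJ, which builds on Chernozhukov et al. (2018) and Farrell et al. (2020). We adopt its model, its estimator and its use of martingales. For fixed $K$, a remainder bound in its proof already suggests that $d\epsilon^2\to0$ is sufficient. Uniformity in $K$, inference beyond that threshold, and the lower bounds are to our knowledge new. Hays and Raghavan (2025) study debiased inference when dependence runs through a shared state instead.

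Our estimators draw on higher-order orthogonality (Mackey et al. 2018; see Bonhomme et al. 2026 for likelihood models) and on the low-degree weights of Cortez-Rodriguez et al. (2023). At fixed $K$, inverse propensity weighting is already unbiased. Our contribution is the optimal trade-off between bias and variance as $K$ and $d$ grow. The minimax formulation is the structure-agnostic one of Balakrishnan et al. (2023), developed for independent data; see also Jin et al. (2025). Kandiros et al. (2026) study minimax risk under general neighborhood interference. Our lower bound uses moment matching as in Lepski et al. (1999), combined with a coupling of block-level effects.

Our standard error follows the conservative jackknife principle of Efron and Stein (1981), developed for interference by Park and Wager (2026). Proving normality from second differences is in the spirit of Chatterjee (2008). Removing dependent units from training folds appears in Emmenegger et al. (2025) and in Yu et al. (2026), who also point out the bias of ordinary cross-fitting. Balkus et al. (2026) study the empirical process term under ordinary cross-fitting. Our counterexample concerns the conditional bias term.

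## 2. Modeling Interference

This section recalls the ZHHJ model and introduces the quantities that govern our results.

### 2.1. Creator-Side Experiments and Target Estimand

Each item $c$ in a finite catalog receives an independent assignment $W_c\sim\mathrm{Bernoulli}(q)$, with $q\in(0,1)$ fixed. The queries $X_i=(V_i,\vec C_i)$, $i\le n$, are i.i.d. and independent of $W$. Each consists of a viewer and $K\ge2$ distinct items. Within a query we index items by position, and write
$$u_{ka}=s_0(V,C_k)+a\,s_1(V,C_k),\qquad z_k=z(V,C_k),$$
$$D(w)=\frac1K\sum_j e^{u_{jw_j}},\qquad p_k(w)=\frac{e^{u_{kw_k}}}{KD(w)}.$$
Given the queries and $W$, the pairs $(k_i^*,Y_i)$ are independent. Position $k^*=k$ is exposed with probability $p_k(W)$. The law of the response $Y$ depends only on $(X,k^*)$ and has mean $z_{k^*}$. Hence the observations are i.i.d. given $W$.

Let $p_k^a$ and $D^a$ be the values when all items are in arm $a$. The global treatment effect is
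$$\tau=\mathbb E\mu,\qquad \mu=\mu_1-\mu_0,\qquad \mu_a=\sum_kp_k^az_k .$$
A hat on these quantities denotes evaluation at fitted functions $(\hat s_0,\hat s_1,\hat z)$.

### 2.2. Scope and Assumptions

**Assumption 1 (Boundedness).** The functions $s_0,s_1,\hat s_0,\hat s_1,\hat z$ and the response $Y$ are bounded in absolute value by a constant $B\ge1$.

**Assumption 2 (Independent Fits).** The fitted functions are independent of the sample and of $W$.

ZHHJ use the same bounds. Assumption 2 holds, for example, if the fits come from an earlier, separately randomized experiment. We condition on the fits throughout. If the rate conditions below hold only in probability, the limit theorems follow by passing to subsequences.

The catalog, the query law, the nuisances and $K$ may all vary with $n$. Constants in $\lesssim$ and $\asymp$ depend only on $q$, $B$ and, where they occur, $m$ and $\gamma$. In particular, $p_k(w)\asymp\hat p_k(w)\asymp 1/K$.

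We measure overlap by
$$\lambda_c=\mathbb P(c\in\vec C)/K,\qquad \lambda=\max_c\lambda_c,\qquad d=nK\lambda ,$$
so that $\sum_c\lambda_c=1$. Let $e_k$ be the value of $|\hat s_0-s_0|+|\hat s_1-s_1|+|\hat z-z|$ at $(V,C_k)$. We also write $e_c$ when $C_k=c$. Put $\bar e=K^{-1}\sum_ke_k$ and
$$\epsilon_r=\Big(\mathbb E\,\frac1K\sum_ke_k^r\Big)^{1/r},\qquad \iota_c=\frac1K\,\mathbb E\big[1\{c\in\vec C\}(e_c+\bar e)\big],\qquad \iota=\max_c\iota_c .$$
Let $\epsilon_\infty$ be the essential supremum of $\max_ke_k$. The number $\iota$ is the largest share of nuisance error attached to one item. By Cauchy–Schwarz and direct bounding,
$$\iota^2\le\sum_c\iota_c^2\le4\lambda\epsilon_2^2,\qquad \iota\le2\lambda\epsilon_\infty. \tag{1}$$

## 3. Estimation and Inference Procedure

We start with the ZHHJ estimator and a new standard error for it. We then turn to higher-order estimators and to cross-fitting. Each estimator averages a score $\psi_m$:
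$$\hat\tau_m=\frac1n\sum_i\psi_{m,i},\qquad \hat V_m=\frac1n\sum_i(\psi_{m,i}-\hat\tau_m)^2 .$$
A superscript $\circ$ marks the oracle version, computed at the true nuisances, and $\eta_m^2=\operatorname{Var}\psi_m^\circ$.

### 3.1. Debiased Estimator

Fix a query. For $j\ne k$, let $\omega_{ka,jb}=\mathbb E_W[1\{W_k=a,W_j=b\}\hat p_k(W)\hat p_j(W)]$. Let $h\in\mathbb R^{2K}$, normalized by $\min h=0$, solve
$$(Lh)_{ka}:=\sum_{j\ne k}\sum_{b=0}^1\omega_{ka,jb}(h_{ka}-h_{jb})=g_{ka}:=(2a-1)\hat p_k^a(\hat z_k-\hat\mu_a). \tag{2}$$
The solution exists and is unique, because $L$ is the Laplacian of a connected graph and the entries of $g$ sum to zero. Set $\alpha_k=(\hat p_k^1-\hat p_k^0)/\mathbb E_W\hat p_k(W)$ and
$$Z=h_{k^*W_{k^*}}+\alpha_{k^*}(Y-\hat z_{k^*}),\qquad \phi=Z-\sum_j\hat p_j(W)h_{jW_j},\qquad \psi_0=\hat\mu+\phi .$$
Appendix B verifies that $\psi_0$ is exactly the ZHHJ score $\hat\mu-\nabla\mu^\top H^{-1}\nabla\ell$.

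To measure the variance caused by shared assignments, we delete one item at a time. Conditional on item $k$ not being exposed, the choice among the other items is again a logit, so no refitting is needed. If $c$ occupies position $k$, define
$$J_c=\phi-\frac{1\{k^*\ne k\}}{1-\hat p_k(W)}\Big(Z-\sum_{j\ne k}\frac{\hat p_j(W)}{1-\hat p_k(W)}h_{jW_j}\Big),$$
and set $J_c=0$ if $c\notin\vec C$. Our standard error $\hat\sigma$ is given by
$$\hat\Omega=\frac1{n(n-1)}\sum_c\sum_{i\ne i'}J_{ic}J_{i'c},\qquad \hat\sigma^2=\frac{\hat V_0}n+\max(\hat\Omega,0).$$

### 3.2. Asymptotic Results under Heavily Correlated Samples

**Theorem 1 (Asymptotic Normality under Heavy Overlap).** Under Assumptions 1 and 2,
$$\mathbb E(\hat\tau_0-\tau)^2\lesssim\epsilon_2^4+\frac{1+d\epsilon_2^2/K}{n}. \tag{3}$$
Suppose also that $\epsilon_2=o(n^{-1/4})$, $d=o(nK)$ and $\liminf\eta_0^2>0$. Let $\sigma^2=\operatorname{Var}\hat\tau_0$.

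(i) If $d\epsilon_2^2=o(K)$, then $\sqrt n(\hat\tau_0-\tau)/\hat V_0^{1/2}\Rightarrow\mathcal N(0,1)$ and $n\hat\sigma^2/\hat V_0\to_p1$.

(ii) If only $\iota=o(\sigma)$, which holds whenever $\iota=o(n^{-1/2})$, then $(\hat\tau_0-\tau)/\sigma\Rightarrow\mathcal N(0,1)$. Moreover, $\hat\sigma/\bar\sigma\to_p1$ for a deterministic sequence $\bar\sigma$ with
$$\sigma^2\le\bar\sigma^2\lesssim\frac{1+d\epsilon_2^2/K}{n}.$$
Thus Wald intervals based on $\hat\sigma$ have at least nominal asymptotic coverage.

Part (i) gives the ZHHJ conclusion for $d=O(K\sqrt n)$, under their $L_2$ rate and for arbitrary $K$. By (1), part (ii) covers $d=O(Kn^{3/4})$ when $\epsilon_\infty=o(n^{-1/4})$. In that case no appearance restriction remains once $K\gtrsim n^{1/4}$: all queries may share the same consideration set.

The proof, in Appendix C, uses a martingale that reveals the assignments first and the queries afterward. It keeps the fluctuation caused by the assignments as part of the limit, even when this fluctuation exceeds $n^{-1/2}$.

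### 3.3. Higher-Order Debiased Estimators

We next relax the $n^{-1/4}$ rate. Fix an arm $a$, and let $q_1=q$ and $q_0=1-q$. Put $I_l=1\{W_l=a\}$ and $\chi_S=\prod_{l\in S}(I_l/q_a-1)$. For $m\ge1$ and positions $j,k$, possibly equal, define
$$\Lambda_{jk}=\prod_{l\in\{j,k\}}\frac{I_l}{q_a}\sum_{S\cap\{j,k\}=\emptyset,\ |S|\le m}\chi_S ,$$
$$\psi_m^{a}=\hat\mu_a+\Big(\frac{\hat D(W)}{\hat D^a}\Big)^{m+1}\sum_j\Lambda_{jk^*}\,\hat p_j^a\,(Y-\hat z_j),\qquad \psi_m=\psi_m^1-\psi_m^0 .$$
The weights $\Lambda_{jk}$ extrapolate polynomials of degree $m$ from the experiment to full rollout. Exposure probabilities are not of low degree in $W$. Multiplying them by $\hat D^{m+1}$, however, replaces the factor $1/D$ by such a polynomial up to an error of order $\bar e^{m+1}$. Symmetry in $(j,k)$ gains one more power of $\bar e$. For $m\ge K-1$, the score reduces to augmented inverse propensity weighting.

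**Theorem 2 (Inference with Slowly Converging Nuisances).** Fix $m\ge1$. Under Assumptions 1 and 2,
$$\mathbb E(\hat\tau_m-\tau)^2\lesssim\epsilon_{m+2}^{2m+4}+\frac{K^m(1+d\epsilon_2^2)}n. \tag{4}$$
Suppose also that $\liminf\eta_m^2/K^m>0$, which holds if $\operatorname{Var}(Y\mid X,k^*)$ is bounded away from zero. If $d=o(n)$, $(1+d)\epsilon_2^2\to0$ and $\epsilon_{m+2}^{m+2}=o(\sqrt{K^m/n})$, then
$$\sqrt n(\hat\tau_m-\tau)/\hat V_m^{1/2}\Rightarrow\mathcal N(0,1).$$

The proof is in Appendix D.

### 3.4. Cross-Fitting

When the nuisances are learned from the experiment itself, splitting the queries does not separate the fits from the assignments. We use *item-level cross-fitting* instead. Before seeing the data, split the sample into halves and the catalog into a fixed number, greater than $K$, of groups. Suppose a query's items occupy the set $\mathcal S$ of groups. We evaluate it with a fit trained on those queries in the other half that contain no item from $\mathcal S$.

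**Proposition 1 (Cross-Fitting).**

(i) There are instances with $K=2$ and $\mathbb Ed_n^3=O(n^{3/4})$, and a bounded learner with $\epsilon_\infty\le n^{-1/3}$, for which cross-fitting over queries gives $\sqrt n\,|\hat\tau_0-\tau|\to_p\infty$.

(ii) Let $K$ be fixed. The central limit theorems in Theorem 1(i) and Theorem 2 hold with item-level cross-fitting in place of Assumption 2, provided each fit satisfies Assumption 1 and meets the rate conditions in probability.

The learner in (i) is deliberately unfavorable. It shows that a convergence rate alone cannot justify splitting by queries. The proof is in Appendix E.

## 4. Limits of Estimation under Algorithmic Interference

We now show that the preceding bounds cannot be improved. In this section $d$ and $\epsilon$ denote upper bounds. Let $\mathcal P$ contain all instances of the model, together with deterministic fits, that satisfy Assumption 1 and have set size $K$, $nK\lambda\le d$ and $\epsilon_\infty\le\epsilon$. Define
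$$\mathcal R=\inf_{\hat\tau}\sup_{\mathcal P}\big(\mathbb E(\hat\tau-\tau)^2\big)^{1/2},$$
where an estimator may use the sample, all of $W$, the fits and the query law. Put
$$v_0=\sqrt{\frac{1+d\epsilon^2/K}{n}},\qquad v_m=\sqrt{\frac{K^m(1+d\epsilon^2)}{n}}\quad(m\ge1).$$

**Theorem 3 (Minimax Rate).** Fix $\gamma\in(0,1/2]$. Uniformly over $K\ge2$, $1\le d\le n$ and $n^{-1/2}\le\epsilon\le n^{-\gamma}$,
$$\mathcal R\asymp\min_{m\ge0}\big(\epsilon^{m+2}+v_m\big).$$
The rate is attained by $\hat\tau_m$ for some $m\le\lceil1/(2\gamma)\rceil$.

It follows that $\sqrt n$-consistent estimation over $\mathcal P$, in root mean square, is possible exactly when
$$d\epsilon^2=O(K)\qquad\text{and}\qquad\min(K,n\epsilon^4)=O(1).$$
The $n^{-1/4}$ rate is therefore necessary when $K\to\infty$ and unnecessary when $K$ is bounded. Higher orders also help when the parametric rate is out of reach. For $K=n^{1/10}$, $\epsilon=n^{-1/6}$ and $d\le n^{1/3}$, bound (3) gives error $n^{-1/3}$, while $\hat\tau_1$ attains the optimal $n^{-9/20}$.

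**Proposition 2 (Sharp Thresholds).** Let $1\le d\le n$, $d=o(nK)$ and $\epsilon=o(n^{-1/4})$.

(i) If $d\epsilon^2/K\to\infty$, every interval whose length is uniformly $O(n^{-1/2})$ has worst-case coverage over $\mathcal P$ tending to zero. This includes the ZHHJ interval.

(ii) If $d\epsilon/(K\sqrt n)\to\infty$, there are instances in $\mathcal P$ for which no deterministic scaling of $\hat\tau_0-\tau$ converges to $\mathcal N(0,1)$.

If $d/(K\sqrt n)\to\infty$, some $\epsilon=o(n^{-1/4})$ satisfies (i). If $d/(Kn^{3/4})\to\infty$, some such $\epsilon$ satisfies (ii). Both appearance thresholds following Theorem 1 are thus sharp. Appendix F proves the results of this section.

## 5. Conclusion

Debiased inference in creator-side experiments tolerates far more overlap than previously established. The cost of overlap is the product of the nuisance error and $\sqrt{d/(nK)}$, and no estimator avoids it. Slow nuisance rates can be offset at a variance cost polynomial in the set size, with the optimal trade-off given by Theorem 3.

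Some limitations remain. Theorem 1(ii) and the results for growing $K$ use independent fits. Uniformity in $K$ relies on bounded scores, so it does not cover exposure that concentrates on a few items of a large set. The jackknife interval may be conservative, and the best order $m$ depends on $\epsilon$.

## Appendix A. Supporting Results for Shared Assignments

Let $\Delta_cF$ be the value of $F$ at $W_c=1$ minus its value at $W_c=0$. Unmarked norms are Euclidean. The Efron–Stein inequality states that
$$\operatorname{Var}F\le\sum_c\mathbb E\operatorname{Var}(F\mid W_{-c})=q(1-q)\sum_c\mathbb E(\Delta_cF)^2 .$$
Since observations are i.i.d. given $W$, any function $\delta$ of one observation satisfies
$$\mathbb E\Big(\frac1n\sum_i\delta_i\Big)^2\le(\mathbb E\delta)^2+\operatorname{Var}\mathbb E[\delta\mid W]+\frac{\mathbb E\delta^2}n. \tag{5}$$

**Lemma 1.**

(a) If $F(X,W)$ depends on $W$ only through the items in $\vec C$, then $\operatorname{Var}(\mathbb E_XF)\le(d/n)\,\mathbb EF^2$.

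(b) Suppose a vector $a(W)$ satisfies $|\Delta_{c'}a_c|\le T_{cc'}$, where $T$ is deterministic and symmetric with row sums at most $t$. Then $\operatorname{Var}\|a\|^2\lesssim t^2\,\mathbb E\|a\|^2$.

*Proof.* (a) Expand $F$ in the orthonormal product basis of functions of $W$. The coefficient $F_S(X)$ vanishes unless $S\subset\vec C$. For $S\neq\emptyset$, Cauchy–Schwarz gives $(\mathbb EF_S)^2\le\mathbb P(S\subset\vec C)\,\mathbb EF_S^2\le(d/n)\,\mathbb EF_S^2$. Sum over $S\ne\emptyset$.

(b) Fix $c'$, and let $a_c^{b}$ be $a_c$ evaluated at $W_{c'}=b$. Then $|\Delta_{c'}\|a\|^2|\le\sum_cT_{cc'}(|a_c^0|+|a_c^1|)$, and $\mathbb E(a_c^b)^2\le\mathbb Ea_c^2/\min(q,1-q)$. By Cauchy–Schwarz, $\mathbb E(\Delta_{c'}\|a\|^2)^2\lesssim t\sum_cT_{cc'}\mathbb Ea_c^2$. Sum over $c'$ and apply Efron–Stein. ∎

## Appendix B. Supporting Results for the Debiased Estimator

We first identify $\psi_0$ with the ZHHJ score. Their score parameters are linear coordinates for $(u_{ka})$ modulo constants, and $\nabla\mu^\top H^{-1}\nabla\ell$ does not depend on the choice of linear coordinates. In the $u$ coordinates, the gradient of $\mu$ is $g$. The negative gradient of the choice loss has entries $1\{W_k=a\}(1\{k^*=k\}-\hat p_k(W))$. Its Hessian is the quadratic form
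$$h\mapsto\sum_{j<k}\hat p_j(W)\hat p_k(W)(h_{jW_j}-h_{kW_k})^2,$$
whose expectation is $h^\top Lh$. The response block of $H$ is diagonal with entries $\mathbb E_W\hat p_k(W)$. The two blocks give the terms of $\phi$ involving $h$ and $\alpha$, respectively.

Write $\overline{e^2}=K^{-1}\sum_ke_k^2$ and $\delta=u-\hat u$. Since $p_k/\hat p_k=e^{\delta_{kw_k}}/\sum_j\hat p_je^{\delta_{jw_j}}$, for every $w$ we have
$$p_k=\hat p_k\Big(1+\delta_{kw_k}-\sum_j\hat p_j\delta_{jw_j}+O(e_k^2+\overline{e^2})\Big),\qquad |p_k-\hat p_k|\lesssim\frac{e_k+\bar e}K. \tag{6}$$

**Lemma 2.** Uniformly in $K$, we have $|h_{ka}|+|\alpha_k|\lesssim1$ and $\mathbb E(\psi_0-\psi_0^\circ)^2\lesssim\epsilon_2^2$.

*Proof.* The bound on $\alpha$ is immediate. In (2), all edge weights are $\asymp K^{-2}$, and $|g_{ka}|\lesssim1/K$. Let $x$ and $y$ be nodes at which $h$ is largest and smallest. Equation (2) gives
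$$\sum_{t\sim x}(h_x-h_t)\lesssim K,\qquad\sum_{t\sim y}(h_t-h_y)\lesssim K,$$
and all summands are nonnegative. For $K\ge3$ the two nodes have at least $2K-4\ge2K/3$ common neighbors, so adding the inequalities gives $h_x-h_y\lesssim1$. For $K=2$ they are adjacent or have a common neighbor, and the same bound follows.

Next, $L^\circ(h-h^\circ)=g-g^\circ+(L^\circ-L)h$. By (6), entry $(k,a)$ of the right side is $O((e_k+\bar e)/K)$. The unweighted graph is the complete graph on $2K$ nodes minus a perfect matching, and its smallest nonzero Laplacian eigenvalue is $2K-2$. Hence that of $L^\circ$ is $\gtrsim1/K$. After adding a constant to $h^\circ$, which leaves $\psi_0^\circ$ unchanged, we get $\|h-h^\circ\|^2\lesssim K\overline{e^2}$. Also $|\alpha_k-\alpha_k^\circ|\lesssim e_k+\bar e$. Therefore
$$|\psi_0-\psi_0^\circ|\lesssim|(h-h^\circ)_{k^*W_{k^*}}|+e_{k^*}+(\overline{e^2})^{1/2}.$$
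Square this and use $p_k\lesssim1/K$. ∎

Let $f=\mathbb E[\phi\mid X,W]$, so that
$$f=\sum_jp_j(W)\{h_{jW_j}+\alpha_j(z_j-\hat z_j)\}-\sum_j\hat p_j(W)h_{jW_j}.$$
Let $f^{-k}$ be the same expression with position $k$ removed and both probability vectors renormalized, keeping $h$ and $\alpha$ unchanged. It does not depend on $W_k$.

**Lemma 3.** We have $|\mathbb E[\psi_0\mid X]-\mu|\lesssim\overline{e^2}$. Moreover, for $j\ne k$,
$$|f^{-k}|\lesssim\bar e,\qquad|f-f^{-k}|\lesssim\frac{e_k+\bar e}K,\qquad|\Delta_j(f-f^{-k})|\lesssim\frac{e_j+e_k+\bar e}{K^2}.$$

*Proof.* By (6) and the definitions of $L$ and $\alpha$,
$$\mathbb E_Wf=\delta^\top Lh+\sum_k(\hat p_k^1-\hat p_k^0)(z_k-\hat z_k)+O(\overline{e^2}).$$
Since $Lh=g$, applying (6) at the two constant assignments shows that this equals $\mu-\hat\mu+O(\overline{e^2})$.

For the other bounds, consider the convex set of $t\in[0,1]^{2K}$ with $\sum t_{ka}\ge K-1$. Define linear forms $\mathsf D,\mathsf N,\mathsf D',\mathsf N'$ in $t$ by
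$$\mathsf D=\frac1K\sum t_{ka}e^{\hat u_{ka}},\qquad \mathsf D+\mathsf D'=\frac1K\sum t_{ka}e^{u_{ka}},$$
$$\mathsf N=\frac1K\sum t_{ka}e^{\hat u_{ka}}h_{ka},\qquad \mathsf N+\mathsf N'=\frac1K\sum t_{ka}e^{u_{ka}}\{h_{ka}+\alpha_k(z_k-\hat z_k)\}.$$
All coefficients are $O(1/K)$, and those of the primed forms are $O(e_k/K)$. On this set $\mathsf D\asymp\mathsf D+\mathsf D'\asymp1$. Put
$$F(t)=\frac{\mathsf N+\mathsf N'}{\mathsf D+\mathsf D'}-\frac{\mathsf N}{\mathsf D}=\mathsf N'\cdot\frac{1}{\mathsf D+\mathsf D'}-\mathsf D'\cdot\frac{\mathsf N}{\mathsf D(\mathsf D+\mathsf D')}.$$
The two fractions on the right have partial derivatives of order $l\le2$ that are $O(K^{-l})$. The product rule gives
$$|F|\lesssim\bar e,\qquad|\partial_{ka}F|\lesssim\frac{e_k+\bar e}K,\qquad|\partial_{jb}\partial_{ka}F|\lesssim\frac{e_j+e_k+\bar e}{K^2}.$$
Now $f$ equals $F$ at $t_{ja}=1\{W_j=a\}$, and $f^{-k}$ is obtained by resetting $t_{k0}=t_{k1}=0$. Integrating the derivative bounds finishes the proof. ∎

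## Appendix C. Proof of Theorem 1

### C.1. Step I: Bound the influence of each item

Let $G(W)=\mathbb E[\psi_0\mid W]$ and $A_c(W)=\mathbb E_X[1\{c\in\vec C\}(f-f^{-c})]$. Then $\Delta_cG=\Delta_cA_c$. By Lemma 3, $|A_c|\lesssim\iota_c$ and $|\Delta_{c'}A_c|\lesssim T_{cc'}$, where $T_{cc}=\iota_c$ and
$$T_{cc'}=K^{-2}\,\mathbb E[1\{c,c'\in\vec C\}(e_c+e_{c'}+\bar e)]\qquad(c\ne c').$$
The matrix $T$ is symmetric, and its row sums are at most $3\iota$. Efron–Stein and (1) yield
$$\operatorname{Var}G\le\sum_c\mathbb E\operatorname{Var}(A_c\mid W_{-c})\le\Omega:=\mathbb E\|A\|^2\lesssim\lambda\epsilon_2^2. \tag{7}$$
Since $\lambda=d/(nK)$, combining (5), (7) and Lemmas 2 and 3 proves (3).

Let $U(W)=\operatorname{Var}(\psi_0\mid W)$, so that $\sigma^2=\mathbb EU/n+\operatorname{Var}G$. Under the remaining hypotheses, Lemma 2 and (7) give $\mathbb EU=\operatorname{Var}\psi_0-\operatorname{Var}G=\eta_0^2+o(1)$. Hence $\liminf n\sigma^2>0$.

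Flipping $W_k$ changes $p_k$ and the centering term of $\phi$ by $O(1/K)$, and every other $p_j$ by $O(K^{-2})$. It changes $Z$ only at the outcome $k^*=k$, which has probability $O(1/K)$. The first two moments of $\psi_0$ given $(X,W)$ therefore change by $O(1/K)$. It follows that $|\Delta_cU|\lesssim\lambda_c$ and
$$\operatorname{Var}U\lesssim\sum_c\lambda_c^2\le\lambda\to0. \tag{8}$$

### C.2. Step II: Show asymptotic normality

We use the following martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1 and the subsequent remarks). If the increments of a martingale array are bounded by constants tending to zero, and their conditional variances sum to $1+o_p(1)$, then their sum converges to $\mathcal N(0,1)$.

Assume $\iota=o(\sigma)$. Order the catalog, reveal the assignments one at a time, and then reveal the observations. The martingale increments of $\hat\tau_0-\mathbb E\hat\tau_0$ are
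$$(W_c-q)a_c,\quad\text{where }a_c=\mathbb E[\Delta_cG\mid W_{c'},\,c'<c],$$
followed by $(\psi_{0,i}-G)/n$. They are bounded by $O(\iota+1/n)=o(\sigma)$. Their conditional variances sum to
$$q(1-q)\|a\|^2+U/n,$$
which has mean $\sigma^2$. Because $\Delta_cG=\Delta_cA_c$, we have $|\Delta_{c'}a_c|\lesssim T_{cc'}$. By Lemma 1(b) and (8), the standard deviation of this sum is $O(\iota\sigma+\sqrt\lambda/n)=o(\sigma^2)$. The bias is $O(\epsilon_2^2)=o(\sigma)$ by Lemma 3. Therefore $(\hat\tau_0-\tau)/\sigma\Rightarrow\mathcal N(0,1)$.

### C.3. Step III: Show convergence of the standard error

Set $\bar\sigma^2=\mathbb EU/n+\Omega$. By (7), it satisfies the two stated bounds. Boundedness and (8) give $\hat V_0=\mathbb EU+o_p(1)$.

Given $k^*\ne k$, the exposure probabilities are $p_j/(1-p_k)$. So if $c$ occupies position $k$,
$$\mathbb E[J_c\mid X,W]=f-\frac{1-p_k}{1-\hat p_k}f^{-k}=(f-f^{-k})+\frac{p_k-\hat p_k}{1-\hat p_k}f^{-k}.$$
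Here $1-\hat p_k\gtrsim1$. By (6) and Lemma 3, the absolute values of the last term sum over $k$ to $O(\bar e^2)$. Thus $\bar J=\mathbb E[J\mid W]$ satisfies $\|\bar J-A\|\lesssim\epsilon_2^2=o(\bar\sigma)$. Lemma 1(b) gives $\|A\|^2=\Omega+O_p(\iota\sqrt\Omega)$. Together these imply $\|\bar J\|^2=\Omega+o_p(\bar\sigma^2)$.

From its definition, $|J_c|\lesssim1\{k^*=k\}+1/K$. Hence $\|J\|_1\lesssim1$ and $\mathbb E[|J_c|\mid W]\lesssim\lambda$. For any fixed vector $x$, Cauchy–Schwarz gives
$$\mathbb E[\langle J,x\rangle^2\mid W]\le\mathbb E\Big[\|J\|_1\sum_c|J_c|x_c^2\,\Big|\,W\Big]\lesssim\lambda\|x\|^2.$$
Given $W$, the statistic $\hat\Omega$ is a U-statistic with kernel $\langle J_i,J_{i'}\rangle$ and mean $\|\bar J\|^2$. Its conditional variance is at most
$$\frac4n\mathbb E[\langle J_1,\bar J\rangle^2\mid W]+\frac2{n(n-1)}\mathbb E[\langle J_1,J_2\rangle^2\mid W]\lesssim\lambda\Big(\frac{\|\bar J\|^2}n+\frac1{n^2}\Big)=o_p(\bar\sigma^4).$$
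So $\hat\Omega=\Omega+o_p(\bar\sigma^2)$. Truncation at zero can only reduce this error, which proves (ii).

In case (i), (1) and (7) give $\iota=o(n^{-1/2})$ and $\Omega=o(1/n)$. Then (ii) applies, and $\sigma^2$, $\bar\sigma^2$ and $\hat V_0/n$ are asymptotically equivalent. ∎

## Appendix D. Proof of Theorem 2

### D.1. Step I: Properties of the weights

Fix a query and an arm. The functions $\chi_S$ are orthogonal, and $\sum_S\chi_S=\prod_lI_l/q_a$. Since $I_l/q_a=1+\chi_{\{l\}}$, the expansion of $\Lambda_{jk}$ has coefficient one on every $\chi_S$ with $|S|\le m$. A polynomial $P(I)$ of degree at most $m$ is orthogonal to all other $\chi_S$. Hence
$$\mathbb E[\Lambda_{jk}P(I)]=\mathbb E\Big[P(I)\prod_lI_l/q_a\Big]=P(\mathbf 1). \tag{9}$$
A product of four $\chi_S$ has mean zero unless each index that occurs does so at least twice. For sets of size at most $m$, this leaves at most $2m$ distinct indices. It follows that $\mathbb E\Lambda_{jk}^4\lesssim K^{2m}$. Jensen's inequality and $p_k\lesssim1/K$ then give $\mathbb E\psi_m^4\lesssim K^{2m}$, and likewise for $\psi_m^\circ$.

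### D.2. Step II: Bound the bias and variance

Whenever $\Lambda_{jk}\ne0$, we have $p_k(W)=p_k^aD^a/D(W)$. Using $\Lambda_{jk}=\Lambda_{kj}$,
$$f_a:=\mathbb E[\psi_m^a-\hat\mu_a\mid X,W]=\sum_{j,k}\Gamma_{jk}t_{jk},$$
where
$$\Gamma_{jk}=\Lambda_{jk}\frac{D^a}{(\hat D^a)^{m+1}}\frac{\hat D(W)^{m+1}}{D(W)},\qquad t_{jk}=\frac{\hat p_j^ap_k^a(z_k-\hat z_j)+\hat p_k^ap_j^a(z_j-\hat z_k)}2 .$$
Here $\sum t_{jk}=\mu_a-\hat\mu_a$. Each $t_{jk}$ vanishes at the true nuisances, so (6) gives $\sum|t_{jk}|\lesssim\bar e$.

The functions $D$ and $\hat D$ are affine in $I$. Write $\hat D^{m+1}/D=P+R$, where
$$P=\sum_{l=0}^m\hat D^{m-l}(\hat D-D)^l,\qquad R=\frac{(\hat D-D)^{m+1}}D .$$
The polynomial $P$ has degree at most $m$. On $[0,1]^K$ we have
$$D\asymp1,\qquad\sum_l|\partial_lD|\lesssim1,\qquad|\hat D-D|+\sum_l|\partial_l(\hat D-D)|\lesssim\bar e .$$
Every term of a mixed derivative $\partial_SR$ contains $m+1$ factors that are either $\hat D-D$ or one of its first derivatives. Summing over $S$ therefore gives $\sum_{|S|\le m}\sup|\partial_SR|\lesssim\bar e^{m+1}$.

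For any function $F$ of $I_l$, we have $\mathbb E[\chi_{\{l\}}F(I_l)]=(1-q_a)(F(1)-F(0))$. Iterating this identity, with $I_j=I_k=1$ held fixed, bounds the contribution of $\chi_S$ to $\mathbb E[\Lambda_{jk}R]$ by $\sup|\partial_SR|$. Thus $|\mathbb E[\Lambda_{jk}R]|+|R(\mathbf 1)|\lesssim\bar e^{m+1}$. With (9), this gives $\mathbb E_W\Gamma_{jk}=1+O(\bar e^{m+1})$, and so
$$|\mathbb E[\psi_m\mid X]-\mu|\lesssim\bar e^{m+2}.$$
By Minkowski's inequality, $\mathbb E_Wf_a^2\lesssim K^m\bar e^2$. Lemma 1(a) then gives $\operatorname{Var}\mathbb E[\psi_m\mid W]\lesssim K^md\epsilon_2^2/n$. Now (5) proves (4).

### D.3. Step III: Compare with the oracle

From the definition of the score,
$$|\psi_m^a-\psi_m^{a,\circ}|\lesssim\bar e+\frac1K\sum_j|\Lambda_{jk^*}|(e_j+\bar e).$$
Step II shows that $\mathbb E[\psi_m^\circ\mid X,W]=\mu$. Minkowski's inequality and (5) give
$$\mathbb E(\psi_m-\psi_m^\circ)^2\lesssim K^m\epsilon_2^2,\qquad\mathbb E(\hat\tau_m-\hat\tau_m^\circ)^2\lesssim\epsilon_{m+2}^{2m+4}+\frac{K^m(1+d)\epsilon_2^2}n. \tag{10}$$
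Given $W$, the oracle scores are i.i.d. with mean $\tau$ and fourth moment $O_p(K^{2m})$. By Lemma 1(a), their conditional variance is $\eta_m^2+O_p(K^m\sqrt{d/n})$. Lyapunov's theorem and Chebyshev's inequality, applied conditionally, give
$$\sqrt n(\hat\tau_m^\circ-\tau)/\eta_m\Rightarrow\mathcal N(0,1),\qquad\hat V_m^\circ/\eta_m^2\to_p1.$$
The sample standard deviations of $\psi_m$ and $\psi_m^\circ$ differ by at most the root mean square of their differences. So (10) transfers both limits to the feasible estimator.

Finally, suppose $\operatorname{Var}(Y\mid X,k^*)\ge c_0>0$. Only the arm $W_{k^*}$ contributes to the coefficient of $Y$ in $\psi_m^\circ$. Using arm 1 and the expansion of $\Lambda_{jk}$ from Step I,
$$\eta_m^2\gtrsim\frac{c_0}K\sum_k\mathbb E\Big(\sum_jp_j^1\Lambda_{jk}\Big)^2\ge c_0\sum_{|S|\le m}\mathbb E\chi_S^2\gtrsim c_0K^m.\qquad∎$$

## Appendix E. Proof of Proposition 1

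(i) Take $q=1/2$ and $\lceil n^{3/4}\rceil$ disjoint pairs of items. Each query selects a pair uniformly, so Chernoff's bound gives $\mathbb Ed_n^3=O(n^{3/4})$. Let $s_0=0$. Let $s_1$ equal $\log2$ on the first item of each pair and zero on the second. Let $Y$ be an independent random sign, so that $z=0$ and $\tau=0$.

The learner returns the true scores. It sets $\hat z(c)=n^{-1/3}W_c$ for first items seen in training, and zero otherwise. With probability tending to one, every training set contains every pair. On that event the estimator coincides with the one that uses $\hat z(c)=n^{-1/3}W_c$ for all first items.

For the latter fit, the scores are bounded and i.i.d. given $W$. The terms involving $h$ have conditional mean zero. The conditional mean score for the pair with first item $c$ is therefore
$$n^{-1/3}W_c\Big(\frac23-\frac12\Big)\Big(1-\frac{2/3}{7/12}\Big)=-\frac{n^{-1/3}W_c}{42}.$$
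Hence $n^{1/3}\hat\tau_0\to_p-1/84$.

(ii) The bounds (10) also hold for $m=0$, by (5), (7) and Lemmas 2 and 3. The oracle limits in D.3 hold for $m=0$ by the same argument.

Fix a half and a set $\mathcal S$ of groups, and condition on the corresponding training data. These data are independent of the assignments in $\mathcal S$ and of the observations evaluated with that fit. Define an auxiliary fit that equals the trained one on queries occupying exactly $\mathcal S$, and equals the truth on all other queries. The proof of (10) uses only the fitted values within each query, so it applies to this auxiliary fit. It bounds the contribution of this half and this $\mathcal S$ to $\hat\tau_m-\hat\tau_m^\circ$ and to $n^{-1}\sum_i(\psi_{m,i}-\psi_{m,i}^\circ)^2$.

There are boundedly many such contributions. The two quantities are thus $o_p(n^{-1/2})$ and $o_p(1)$, and the oracle limits transfer as before. ∎

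## Appendix F. Proofs of Theorem 3 and Proposition 2

Let $m^*$ be the least $m$ with $\epsilon^{m+2}\le v_m$. Then $m^*\le\lceil1/(2\gamma)\rceil$. Since $v_m$ increases with $m$, restricting the minimum in Theorem 3 to $m\le m^*$ changes it by a factor of at most two. The upper bound follows from (3) and (4).

The minimum is at most $2v_0$ if $m^*=0$, and at most $2\min(\epsilon^{m^*+1},v_{m^*})$ otherwise. It therefore suffices to prove
$$\mathcal R\gtrsim v_0,\qquad\mathcal R\gtrsim\min(\epsilon^{m+1},v_m)\quad\text{for each fixed }m\ge1. \tag{11}$$

All constructions use $N=\lceil n/d\rceil\asymp n/d$ disjoint blocks of $K$ items, and each query selects one block uniformly. In each block, $\lfloor K/2\rfloor$ *responsive* items yield $Y=1$ and the others yield $Y=0$. Let $\kappa=\lfloor K/2\rfloor/K\in[1/3,1/2]$. Take $\hat z=z$ and $s_0=\hat s_0=\hat s_1=0$. On responsive items let $s_1=\log(1+x)$, with $x\in[0,\epsilon]$ specified below. On the others let $s_1=0$. All such instances belong to $\mathcal P$.

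### F.1. Step I: Unobserved uplifts and the two thresholds

Draw $x_c$ independently and uniformly from $\{0,\epsilon\}$ for each responsive item. Let $\bar x_\ell$ be their sum in block $\ell$ divided by $K$. Then
$$\tau=\frac{1-\kappa}N\sum_\ell\frac{\bar x_\ell}{1+\bar x_\ell}.$$
Raising one $x_c$ increases $\tau$ by at least $\delta=\epsilon/(5NK)$.

Condition on $W$, the sample, and the values $x_c$ of treated items. The values of the $M$ responsive control items remain independent and uniform. By Bessel's inequality, the conditional variance of $\tau$ is at least $M\delta^2/4$. Since $\mathbb EM\asymp NK$,
$$\mathcal R\gtrsim\epsilon\sqrt{d/(nK)}. \tag{12}$$

For Proposition 2(i), we use the argument of Erdős (1945). The configurations of the $M$ values that place $\tau$ in a given half-open interval of length $\delta$ form an antichain. By Sperner's theorem, their probability is at most $2^{-M}\binom{M}{\lfloor M/2\rfloor}\le M^{-1/2}$. An interval of length $O(n^{-1/2})$ thus has conditional coverage at most $\{1+O(n^{-1/2}/\delta)\}M^{-1/2}$. Under the hypotheses, $NK\to\infty$, and $M\asymp NK$ with probability tending to one. The bound then tends to zero because $d\epsilon^2/K\to\infty$. The ZHHJ interval has length $O(n^{-1/2})$ by Lemma 2.

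For Proposition 2(ii), set $x_c=\epsilon$ for a single responsive item and zero elsewhere. Then $\tau\asymp\epsilon/(NK)$, so $\sqrt n\,\tau\to\infty$. Given $W_c=0$, the data have the same law as when $s_1\equiv0$, and hence $\hat\tau_0=O_p(n^{-1/2})$ by (3). So $\hat\tau_0-\tau=-\tau(1+o(1))$ with probability at least $1-q-o(1)$. A standard normal law gives vanishing mass to intervals of vanishing relative width, uniformly in their location. No scaling can therefore produce a standard normal limit.

### F.2. Step II: Hide uplifts among viewers

Fix $m\ge0$ and put $\beta=\epsilon/(4(m+1))$. Let the viewer be uniform on a finite set, independently of the block. For each viewer and each block $\ell$, draw $y$ independently from a law $Q_\ell$ on $[0,\epsilon/4]$. Use $x=y/(1-q\kappa y)$ for all responsive items in that block.

Let $t_\ell$ be the number of treated responsive items in block $\ell$, divided by $K$. Define
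$$\zeta_\ell=t_\ell-q\kappa,\qquad\zeta_*=(1-q)\kappa,\qquad\varphi(\zeta,y)=\frac y{1+\zeta y},\qquad\Phi_\ell(\zeta)=\int\varphi(\zeta,y)\,dQ_\ell(y).$$
Then $x/(1+tx)=\varphi(t-q\kappa,y)$. Binomial moment bounds give $\mathbb E\zeta_\ell^{2m}\lesssim K^{-m}$.

Let the number of viewer types tend to infinity with $n$ fixed. The probability that a viewer repeats in the sample tends to zero, and the target converges in probability to
$$\tau=\frac{\kappa(1-\kappa)}N\sum_\ell\Phi_\ell(\zeta_*). \tag{13}$$
Estimators may be truncated to $[-1,1]$. So a lower bound on the Bayes risk in the limiting experiment, where each query draws a fresh $y$, also applies to $\mathcal R$.

In that experiment, a query in block $\ell$ exposes a treated responsive item with probability
$$t_\ell+t_\ell(1-t_\ell)\Phi_\ell(\zeta_\ell)\in[t_\ell,3/4]. \tag{14}$$
Given this event or its complement, the exposed item is uniform on the corresponding set. The law of the data thus depends on $Q_\ell$ only through $\Phi_\ell(\zeta_\ell)$, whereas the target depends on $\Phi_\ell(\zeta_*)$.

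For $b\in\{0,1\}$, let $\nu_b$ put mass $2^{-m}\binom{m+1}l$ at $l\beta$ for each $0\le l\le m+1$ with $l\equiv b\pmod2$. The partial fraction identity
$$\sum_{l=0}^{m+1}(-1)^l\binom{m+1}l\frac1{1+lw}=\frac{(m+1)!\,w^{m+1}}{\prod_{l=0}^{m+1}(1+lw)}$$
gives
$$\Psi(\zeta):=\int\varphi(\zeta,y)\,d(\nu_1-\nu_0)(y)=\frac{2^{-m}(m+1)!\,\beta^{m+1}\zeta^m}{\prod_{l=0}^{m+1}(1+l\beta\zeta)}.$$
Hence $|\Psi(\zeta)|\asymp\epsilon^{m+1}|\zeta|^m$ for $|\zeta|\le1$. For $\theta\in(0,1]$ and $\xi_\ell\in[0,1/2]$, hypothesis $b$ takes
$$Q_\ell=\tfrac12\{(1-b\theta)\nu_0+b\theta\nu_1\}+\xi_\ell\,\delta_\beta+(\tfrac12-\xi_\ell)\,\delta_0,$$
where $\delta_y$ is the point mass at $y$. Then
$$\Phi_\ell(\zeta)=\tfrac12\int\varphi(\zeta,y)\,d\nu_0(y)+\tfrac12b\theta\Psi(\zeta)+\xi_\ell\,\varphi(\zeta,\beta). \tag{15}$$

First set all $\xi_\ell=0$. By (13), the two targets differ by $\asymp\theta\epsilon^{m+1}$. Bounding each Bernoulli divergence in (14) by its chi-square divergence shows that the Kullback–Leibler divergence between the experiments is
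$$\lesssim n\theta^2\,\mathbb E\Psi(\zeta_\ell)^2\lesssim n\theta^2\epsilon^{2m+2}K^{-m}.$$
Take $\theta$ to be a small constant times $\min(1,\epsilon^{-m-1}\sqrt{K^m/n})$. Pinsker's inequality then bounds the total variation distance by $1/2$, and the two-point argument gives
$$\mathcal R\gtrsim\min\big(\epsilon^{m+1},\sqrt{K^m/n}\big). \tag{16}$$
Since $\epsilon\ge n^{-1/2}$, the case $m=0$ and (12) prove $\mathcal R\gtrsim v_0$.

### F.3. Step III: Hide the remaining signal among blocks

Let $m\ge1$. If $K$ is at most a constant $K_0$, then $v_m\lesssim v_0$ and (11) follows. Assume therefore that $K>K_0$, with $K_0$ chosen below.

Under either hypothesis, draw the $\xi_\ell$ independently of each other and of $W$, with density $4\sin^2(2\pi\xi)$ on $[0,1/2]$. The square root of this density is Lipschitz and compactly supported. Its squared Hellinger distance from a translate by $\rho$ is thus $O(\rho^2)$.

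By (15), given $W$, the law of the data depends on $(b,\xi)$ only through the vector with entries $\xi_\ell+b\rho_\ell$, where
$$\rho_\ell=\frac{\theta\,\Psi(\zeta_\ell)}{2\varphi(\zeta_\ell,\beta)},\qquad\mathbb E\rho_\ell^2\lesssim\theta^2\epsilon^{2m}K^{-m}.$$
Given $W$, maximally couple the vectors $\xi^0$ and $\xi^1+\rho$, where $\xi^b$ is the draw under hypothesis $b$. Each $\xi^b$ keeps its prior law and remains independent of $W$. Squared Hellinger distance is subadditive over products, so the coupling fails with probability
$$\lesssim\mathbb E\|\rho\|\lesssim\theta\epsilon^m\sqrt{N/K^m}.$$
Take $\theta$ to be a small constant times $\min(1,\epsilon^{-m}\sqrt{K^m/N})$, so that this probability is at most $1/8$.

When the coupling succeeds, the two samples can be taken to be identical. By (13) and (15), the targets then differ by
$$\tau^1-\tau^0=\kappa(1-\kappa)\Big\{\frac\theta2\Psi(\zeta_*)-\varphi(\zeta_*,\beta)\frac1N\sum_\ell\rho_\ell\Big\}.$$
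The first term in braces is $\asymp\theta\epsilon^{m+1}$. The second has expected absolute value $\lesssim\theta\epsilon^{m+1}K^{-m/2}$. For $K_0$ large enough, Markov's inequality makes it at most half of the first in absolute value, with probability at least $7/8$.

With probability at least $3/4$, the two hypotheses therefore produce identical data and targets that differ by $\gtrsim\theta\epsilon^{m+1}$. On that event, any estimator misses one of the targets by at least half their distance. Hence
$$\mathcal R\gtrsim\min\big(\epsilon^{m+1},\ \epsilon\sqrt{K^md/n}\big).$$
Together with (16), this proves (11) and completes the proof of Theorem 3. ∎
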